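# The Efficiency Bound of Tail Index Regressions and the Optimal Choice of Thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how accurately the coefficients of a tail index regression can be estimated. For bounded designs and a second-order term that varies with the covariates, we find the local asymptotic minimax error of every linear combination of the coefficients, including its constant, and construct an estimator that attains it. The bound yields a necessary and sufficient rank condition for all coefficients to be estimable at one rate. It shows that the degeneracy of the covariates in the tail is unavoidable in some models and removable in others. We also derive covariate-dependent thresholds that make the usual likelihood estimator rate optimal in all directions at once. A common threshold and a conditional quantile threshold can each lose a power of the sample size. The optimal thresholds can be learned from the data when the second-order term does not vanish, but no procedure adapts to that term uniformly.

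## 1 Introduction

The tail index measures the severity of extreme outcomes in finance, insurance and the environmental sciences. Tail index regression, developed by Wang and Tsai (2009), extends the estimator of Hill (1975) to an index that depends on covariates. It has since been carried over to dependent data (Nicolau, Rodrigues and Stoykov, 2023) and to many regressors (Sasaki, Tao and Wang, 2024). These papers analyze particular estimators. We ask what the best possible estimator can achieve.

Suppose that the conditional survival function of $Y$ given $X=x$ is

$$
\bar F(y\mid x)=y^{-\alpha(x)}L(y;x),\qquad \alpha(x)=\exp(x'\theta), \tag{1.1}
$$

where $L(y;x)$ approaches a limit $c(x)$ at the rate $y^{-\beta(x)}$. The standard estimator keeps the observations above one threshold $w$. Yang (2025) showed that their covariates concentrate where $\alpha$ is smallest. The matrix $\mathbb E(XX'\mid Y>w)$ therefore becomes singular, and the estimator slows down in some directions. His Remarks 2 and 3 leave open how the threshold should respond, and whether a data-driven rule can adapt. Behind both lies the question whether the loss belongs to the estimator or to the model.

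The answer depends on the ratio $\nu(x)=\alpha(x)/\beta(x)$. The role of Fisher information is played by the convex functional

$$
\mathcal I_n(h)=n\,\mathbb E\big[\kappa(X)\,|X'h|^{2+\nu(X)}\big], \tag{1.2}
$$

with an explicit weight $\kappa$. Our results are the following.

1. The smallest margin by which an estimator of $v'\theta$ can be guaranteed to overshoot, and to undershoot, with probability at most $\Phi(-z)$ is asymptotically $\max\{v'h:\mathcal I_n(h)\le z^2\}$. The constant is exact, and a one-step estimator attains it (Theorems 2.1 and 3.2).
2. All coefficients are estimable at one rate if and only if the Gram matrix of a design tilted toward small values of $\nu$ stays nonsingular (Theorem 2.2). When $\beta$ is constant this is Yang's matrix, and no estimator avoids his logarithmic loss. When $\nu$ is constant the loss disappears.
3. The Wang–Tsai estimator is rate optimal in every direction if the threshold at each $x$ equates the second-order term with the standard error of $x'\hat\theta$. These thresholds are unique and solve a concave program (Theorem 3.1). Their inputs can be estimated (Theorem 3.3).
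4. Common thresholds and conditional quantile thresholds can be worse by a power of $n$ (Theorem 4.1). Uniform adaptation to an unknown $\beta(\cdot)$ can also cost a power of $n$ (Theorem 4.2).

Without covariates, the optimal rate is due to Hall and Welsh (1984). The closest precursor of our bound is Drees (2001), who obtained minimax risk bounds and nearly shortest intervals for a single tail index. Sasaki and Wang (2024) and Zhou (2026) continue that work. Covariate-dependent thresholds have been compared by simulation (Minkah and de Wet, 2018), and group-specific thresholds have been used for testing (Yang, 2026). We know of no earlier efficiency bound for (1.1).

Several ideas are borrowed. Pairing a hardest two-point problem with a linear estimator follows Donoho (1994) and Armstrong and Kolesár (2018), and our error criterion is that of Huber (1968). Non-quadratic information functionals appear in nonregular design problems (Lin, Martin and Yang, 2019). Our threshold equations are a variable-exponent form of the weights of Lewis (1978); see also Cohen and Peng (2015). The main difficulty here is that different directions of $\theta$ may be estimable only at different powers of $n$. The error in a slow direction must then be kept out of a fast one.

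Section 2 gives the lower bound and the rank condition. Section 3 constructs the estimators, Section 4 examines other threshold rules, and Section 5 concludes. All proofs are in the Appendix.

*Notation.* We write $\|\cdot\|$ for the Euclidean or spectral norm, $\rho_{\min}$ for the smallest eigenvalue, $\mathbb I_d$ for the identity matrix and $I(\cdot)$ for an indicator. $\Phi$ is the standard normal distribution function and $s_+=\max(s,0)$. The relation $a_n\asymp b_n$ means that $a_n/b_n$ is bounded away from zero and infinity. $C$ is a positive constant whose value may change.

## 2 The Model and the Efficiency Bound

### 2.1 The Linear Model

The observations $(x_i,y_i)$, $i=1,\dots,n$, are i.i.d. copies of $(X,Y)$, where $X=(1,X_1,\dots,X_p)'$ and $d=p+1$ is fixed.

**Assumption 1.** The support $\mathcal X$ of $X$ is compact, and $\mathbb E(XX')$ is nonsingular.

**Assumption 2.** For some $y_0\ge1$, the function $\log\bar F(\cdot\mid x)$ is locally absolutely continuous on $[y_0,\infty)$, with

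$$
-\frac{\partial\log\bar F(y\mid x)}{\partial\log y}=\exp\{x'\theta+\eta(y;x)\},\qquad |\eta(y;x)|\le\{A(x)+o(1)\}\,y^{-\beta(x)}. \tag{2.1}
$$

The $o(1)$ term vanishes uniformly in $x$ as $y\to\infty$. The functions $A$ and $\beta$ are measurable, positive, and bounded away from zero and infinity.

Assumption 2 is the differentiated form of the expansion in Wang and Tsai (2009). Indeed, suppose that $L=c_0+c_1y^{-\beta}+R$, where $R$ and $y\,\partial R/\partial y$ are $o(y^{-\beta})$. Then any $A\ge|\beta c_1/(\alpha c_0)|$ will do. Integrating (2.1) shows that $c(x)=\lim_{y\to\infty}L(y;x)$ exists and that

$$
\log L(y;x)=\log c(x)+e^{x'\theta}\int_y^\infty\big(e^{\eta(s;x)}-1\big)\frac{ds}{s}. \tag{2.2}
$$

The distribution below $y_0$ is unrestricted.

Fix $\theta^*$ and a positive measurable function $c^*$ that is bounded away from zero and infinity. Consider distributions $P_n$ that satisfy Assumptions 1 and 2 with the same law of $X$ and the same $A$, $\beta$, $y_0$ and $o(1)$ term. We call the sequence *local* if its parameters satisfy

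$$
\|\theta_n-\theta^*\|\log n\to0\qquad\text{and}\qquad\sup_x|c_n(x)-c^*(x)|\to0 .
$$

A fixed distribution with parameters $(\theta^*,c^*)$ is an example. We also write $P_n$ for the law of the sample.

From now on, $\alpha(x)=\exp(x'\theta^*)$ and $\nu(x)=\alpha(x)/\beta(x)$. Define $\mathcal I_n$ by (1.2) with

$$
\kappa(x)=\frac{2\,c^*(x)\,A(x)^{-\nu(x)}}{\{1+\nu(x)\}\{2+\nu(x)\}} .
$$

For $v\neq0$ and $z>0$, let

$$
r_n(v,z)=\max\{v'h:\ \mathcal I_n(h)\le z^2\},\qquad r_n(v)=r_n(v,1). \tag{2.3}
$$

With $\bar\nu=\sup_x\nu(x)$, we have for all $s\ge1$

$$
s^2\mathcal I_n(h)\le\mathcal I_n(sh)\le s^{2+\bar\nu}\mathcal I_n(h),\qquad r_n(v,z)\le r_n(v,sz)\le s\,r_n(v,z). \tag{2.4}
$$

### 2.2 The Lower Bound

**Theorem 2.1.** *Fix $v\ne0$ and $z>0$. There are two local sequences $P_n^-$ and $P_n^+$, with coefficients $\theta_n^-$ and $\theta_n^+$, such that every estimator $\hat\psi$ satisfies*

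$$
\liminf_{n\to\infty}\max\Big\{P_n^-\big(\hat\psi-v'\theta_n^-\ge r_n(v,z)\big),\ P_n^+\big(\hat\psi-v'\theta_n^+\le-r_n(v,z)\big)\Big\}\ge\Phi(-z).
$$

By (2.4), the smaller margin $(1-\epsilon)r_n(v,z)$ forces an error probability of at least $\Phi(-(1-\epsilon)z)$. Theorem 3.2 shows that the margin $r_n(v,z)$ is attained.

The exponent in (1.2) has a simple source. A change of size $\delta=|x'h|$ in $\log\alpha(x)$ can be hidden in $\eta$ until $A(x)y^{-\beta(x)}$ falls below $\delta$. An observation exceeds that level with probability of order $\delta^{\nu(x)}$, and it then carries information of order $\delta^2$.

When $\nu$ is constant, the bound for the $j$-th coefficient is

$$
r_n(e_j,z)=\left(\frac{z^2}{n\,\min_{u:\,u_j=1}\mathbb E[\kappa(X)|X'u|^{2+\nu}]}\right)^{1/(2+\nu)},
$$

where $e_j$ is the corresponding unit vector. Thus the residual variance in the Frisch–Waugh formula is replaced by the residual of an $L^{2+\nu}$ regression.

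**Remark 1 (On bias correction).** The proof perturbs an exact Pareto tail. It applies unchanged if the starting distribution has a nonzero, polynomially decaying $\eta$. Hence, if $\eta$ is known up to an error $\epsilon y^{-\beta(x)}$, the bound holds with $A=\epsilon$ and has the same order. A uniform improvement in the rate requires a restriction on the next term of the expansion.

### 2.3 On the Rank Condition

Let $\Delta_n>0$ solve $n\,\mathbb E[\Delta_n^{2+\nu(X)}]=1$. Then $\Delta_n=n^{-1/(2+\nu_*)+o(1)}$, where $\nu_*$ is the essential infimum of $\nu(X)$. Define

$$
\Omega_n=\frac{\mathbb E[XX'\Delta_n^{\nu(X)}]}{\mathbb E[\Delta_n^{\nu(X)}]},\qquad \omega_n=\rho_{\min}(\Omega_n).
$$

**Theorem 2.2.** *We have $\min_{\|v\|=1}r_n(v)\asymp\Delta_n$ and*

$$
C^{-1}\omega_n^{-1/(2+\bar\nu)}\le\max_{\|v\|=1}\frac{r_n(v)}{\Delta_n}\le C\,\omega_n^{-1/2}.
$$

*In particular, the optimal rate is the same in all directions if and only if $\liminf_n\omega_n>0$. This holds if $\nu$ is constant. It fails if $\nu$ is continuous and its minimizers on $\mathcal X$ do not span $\mathbb R^d$.*

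For continuous regressors the rates are explicit.

**Corollary 2.3.** *Suppose that $(X_1,\dots,X_p)$ has a density on $[0,1]^p$ that is bounded away from zero and infinity. Suppose also that $\nu(x)-\nu_*$ lies between two positive multiples of $\|x-x_*\|^q$, for some $x_*\in\mathcal X$ and $q>0$. Then*

$$
r_n(x_*)\asymp\Delta_n\asymp\left\{\frac{(\log n)^{p/q}}{n}\right\}^{1/(2+\nu_*)},
$$

*and every slope has $r_n(e_j)\asymp\Delta_n(\log n)^{1/q}$.*

Three cases are worth separating.

- **Constant $\beta$.** This covers Student $t$ tails ($\beta=2$) and generalized Pareto tails ($\beta=1$). Here $\Omega_n$ equals the matrix $\mathbb E(XX'\mid Y>w)$ of Yang (2025), evaluated at $w=\Delta_n^{-1/\beta}$ with $L=1$. If all slopes are nonzero, Corollary 2.3 applies with $q=1$. Every estimator therefore loses a factor $\log n$ on the slopes.
- **Constant $\nu$.** This covers Fréchet tails ($\nu=1$). Here $\Omega_n=\mathbb E(XX')$, and the degeneracy is produced entirely by the common threshold.
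- **General $\nu$.** An example is the Burr tail $(1+y^{\beta(x)})^{-\nu(x)}$. The information concentrates at the minimizers of $\nu$, which may be the points with the *lightest* tails.

## 3 Efficient Estimation

The estimators use positive working values $\tilde\alpha_i,\tilde\beta_i,\tilde A_i,\tilde c_i$ at each $x_i$. These need only be rough. Section 3.3 constructs them.

**Assumption 3.** The working values are functions of $x_1,\dots,x_n$ and of an independent pilot sample, and

$$
\max_{i\le n}\Big[\big\{|\tilde\alpha_i-\alpha(x_i)|+|\tilde\beta_i-\beta(x_i)|\big\}\log n+|\tilde A_i-A(x_i)|+|\tilde c_i-c^*(x_i)|\Big]\overset P\to0. \tag{3.1}
$$

Put

$$
\tilde\nu_i=\frac{\tilde\alpha_i}{\tilde\beta_i},\qquad k_i=\tilde c_i\tilde A_i^{-\tilde\nu_i},\qquad m_{1i}=\frac1{1+\tilde\nu_i},\qquad m_{2i}=\frac2{(1+\tilde\nu_i)(2+\tilde\nu_i)}.
$$

The sample version of (1.2) is $\hat{\mathcal I}(h)=\sum_i m_{2i}k_i|x_i'h|^{2+\tilde\nu_i}$. Define $\hat r(v,z)$ from it as in (2.3).

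### 3.1 The Optimal Thresholds

Choose $w_1,\dots,w_n$ to solve

$$
\tilde A_iw_i^{-\tilde\beta_i}=(x_i'G^{-1}x_i)^{1/2},\qquad G=\sum_{j=1}^n\tilde c_jw_j^{-\tilde\alpha_j}x_jx_j'. \tag{3.2}
$$

The left side is the bound on the second-order term at the threshold. The right side is the standard error of the fitted log tail index at $x_i$. Let

$$
\hat\theta=\arg\min_\theta\sum_{i=1}^n\big\{\exp(x_i'\theta)\log(y_i/w_i)-x_i'\theta\big\}I(y_i>w_i). \tag{3.3}
$$

**Theorem 3.1.** *If $x_1,\dots,x_n$ span $\mathbb R^d$, then (3.2) has exactly one solution. The matrix $G^{-1}$ is the maximizer, over positive definite $Q$, of the strictly concave function*

$$
\log\det Q-\sum_{i=1}^n\frac{2k_i}{2+\tilde\nu_i}(x_i'Qx_i)^{1+\tilde\nu_i/2}. \tag{3.4}
$$

*Along any local sequence for which Assumption 3 holds,*

$$
G^{1/2}(\hat\theta-\theta_n)-B_n\overset d\to N(0,\mathbb I_d),\qquad\text{where }\|B_n\|\le\sqrt d+o_P(1),
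$$

*and*

$$
\sup_{v\ne0}\frac{|v'(\hat\theta-\theta_n)|}{r_n(v)}=O_P(1).
$$

No condition is placed on the eigenvalues of a tail Gram matrix. One set of thresholds serves all directions, however different their rates are.

### 3.2 The Efficient Estimator

To reach the exact constant, we tailor a correction to $v$ and $z$. Let $\hat h$ maximize $v'h$ subject to $\hat{\mathcal I}(h)\le z^2$. Write $\hat r=v'\hat h=\hat r(v,z)$ and $\delta_i=|x_i'\hat h|$. Define the weights

$$
W_i(y)=\operatorname{sgn}(x_i'\hat h)\big(\delta_i-\tilde A_iy^{-\tilde\beta_i}\big)_+
$$

for $y>0$, and set $W_i(y)=0$ otherwise. The estimator is

$$
\hat\psi=v'\hat\theta+\frac{\hat r}{J}\,U(\hat\theta), \tag{3.5}
$$

where

$$
U(\theta)=\sum_{i=1}^n\Big\{W_i(y_i)-e^{x_i'\theta}\int_0^{y_i}W_i(y)\frac{dy}{y}\Big\},\qquad J=\sum_{i=1}^nm_{1i}k_i\delta_i^{2+\tilde\nu_i}.
$$

Without covariates, $W_i$ has the shape of the optimal kernel of Csörgő, Deheuvels and Mason (1985).

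**Theorem 3.2.** *Fix $v\ne0$ and $z>0$. Along any local sequence for which Assumption 3 holds, $\hat r/r_n(v,z)\overset P\to1$ and*

$$
\limsup_{n\to\infty}\max\Big\{P_n\big(\hat\psi-v'\theta_n\ge r_n(v,z)\big),\ P_n\big(\hat\psi-v'\theta_n\le-r_n(v,z)\big)\Big\}\le\Phi(-z).
$$

*The same is true with $\hat r$ in place of $r_n(v,z)$.*

Theorems 2.1 and 3.2 together identify $r_n(v,z)$ as the efficiency bound.

**Remark 2 (On confidence intervals).** With $z=1.96$, the interval $\hat\psi\pm\hat r$ misses on each side with asymptotic probability at most 2.5 percent, bias included. No interval of deterministic length that is shorter by a fixed factor has this property. If only a total coverage of 95 percent is required, Theorem 2.1 and (2.4) show that the length can fall by at most 17 percent.

### 3.3 Estimating the Working Values

Set aside $\lceil n/\log n\rceil$ further observations as a pilot sample. By (2.4), counting them in the sample size changes $r_n(v,z)$ by a factor $1+o(1)$.

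For each $x_i$, take the $\lceil\sqrt n\rceil$ pilot observations with the nearest covariates, breaking ties by index. Let $\hat S_i(t)$ be the fraction of them with $Y>e^t$. With $\tau=\sqrt{\log n}$, define

$$
H_{ij}=\log\frac{\hat S_i(j\tau)}{\hat S_i(j\tau+1)}\quad(j=1,2,3),\qquad D_{ij}=\Big|\log\frac{H_{ij}}{H_{i3}}\Big|\quad(j=1,2).
$$

The working values are

$$
\tilde\alpha_i=H_{i3},\qquad\tilde c_i=e^{3\tau\tilde\alpha_i}\hat S_i(3\tau), \tag{3.6}
$$

$$
\tilde\beta_i=\frac1\tau\log\frac{D_{i1}}{D_{i2}},\qquad\tilde A_i=\frac{\tilde\beta_i}{1-e^{-\tilde\beta_i}}\,\frac{D_{i1}^2}{D_{i2}}. \tag{3.7}
$$

Any value that is not finite and positive is replaced by one. Estimating second-order parameters at low thresholds goes back to Hall and Welsh (1985).

**Assumption 4.** The function $c^*$ is continuous on $\mathcal X$. For some $K$, we have $\Pr(\|X-x\|\le s)\ge s^K/K$ for all $x\in\mathcal X$ and $0<s\le1$.

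**Assumption 5.** Uniformly in $x$, $\eta(y;x)=a(x)y^{-\beta(x)}\{1+o(1/\log y)\}$. The functions $a$ and $\beta$ are Hölder continuous on $\mathcal X$, and $|a|=A$.

Assumption 4 allows discrete, continuous and mixed designs. Assumption 5 holds for the four families named in Section 2.3 when their parameters are Hölder continuous.

**Theorem 3.3.** *Suppose that Assumption 4 holds.*

*(a) Let $A$ and $\beta$ be given, and set $\tilde A_i=A(x_i)$ and $\tilde\beta_i=\beta(x_i)$. Together with (3.6), these values satisfy Assumption 3 along every local sequence.*

*(b) For a fixed distribution that also satisfies Assumption 5, the values (3.6)–(3.7) satisfy Assumption 3.*

Under (a), the bound is attained without knowledge of $\theta^*$, $c^*$ or the law of $X$. Under (b), the estimators (3.3) and (3.5) require no knowledge of $A$ or $\beta$ either.

## 4 A Comparison with Other Threshold Rules

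### 4.1 Common and Quantile Thresholds

Two rules are natural in (3.3). The first is a common threshold $w_i=w_n$. The second is a conditional quantile $w_i=Q_Y(1-u_n\mid x_i)$, which leaves the distribution of the retained covariates unchanged and so restores full rank.

**Theorem 4.1.** *Consider a fixed distribution with parameters $(\theta^*,c^*)$ that satisfies Assumptions 1, 2 and 5, where $a$ has constant sign. Let $\check\theta$ be the estimator (3.3) in one of the following cases.*

*(a) The threshold is a deterministic $w_n\to\infty$, and $\alpha$ has a unique minimizer $x_\alpha$ on $\mathcal X$. Put $\nu_0=\nu(x_\alpha)$.*

*(b) The thresholds are the true conditional quantiles for a deterministic $u_n\to0$. Put $\nu_0=\max_{\mathcal X}\nu$.*

*Then, for every $\epsilon>0$,*

$$
\Pr\big(\|\check\theta-\theta^*\|\le n^{-1/(2+\nu_0)-\epsilon}\big)\to0 .
$$

*The event is taken to fail if there is no exceedance or no minimizer.*

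For example, let $X_1$ be uniform on $[0,1]$, and take the Burr tail with $\alpha(x)=e^{x_1}$ and $\nu(x)=3-2x_1$. Neither rule improves on the exponent in $n^{-1/5}$, whatever sequence $w_n$ or $u_n$ is used. At the same distribution, the fully data-driven estimator (3.3) has error $O_P\{n^{-1/3}(\log n)^{4/3}\}$, by Corollary 2.3 and Theorems 3.1 and 3.3.

### 4.2 Adaptive Thresholds

Theorem 3.3(b) concerns a fixed distribution with a nonvanishing second-order term. Without covariates that restriction is inexpensive to remove, since uniform adaptation costs only a power of $\log\log n$ (Carpentier and Kim, 2015; Boucheron and Thomas, 2015). With covariates the cost can be polynomial.

**Theorem 4.2.** *Let $\beta_1$ and $\beta_2$ be two exponents as in Assumption 2, with the same $A$. Let $r_n^\wedge(v,z)$ be the bound (2.3) for $\beta=\min(\beta_1,\beta_2)$. There are sequences $P_n^{(j)}$, local for the exponent $\beta_j$, such that every estimator satisfies*

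$$
\liminf_{n\to\infty}\max_{j=1,2}P_n^{(j)}\Big(|\hat\psi-v'\theta_n^{(j)}|\ge\tfrac12r_n^\wedge(v,z)\Big)\ge\Phi(-z/2).
$$

Take $X_1$ uniform on $[0,1]$, with $\nu_1(x)=1+2x_1$ and $\nu_2(x)=3-2x_1$. Up to logarithms, each model alone permits the rate $n^{-1/3}$. But $\max(\nu_1,\nu_2)\ge2$, so every procedure has worst-case error at least of order $n^{-1/4}$ in one of them. This applies in particular to the discrepancy rule discussed in Remark 3 of Yang (2025).

The reason is that two regions of the design can suggest different values of $\theta$, while the data do not reveal which region is biased. The proof uses a between-class modulus in the sense of Cai and Low (2005). A related obstruction arises in multitask learning (Hanneke and Kpotufe, 2022).

## 5 Conclusion

The functional (1.2) determines the attainable accuracy of a tail index regression, its rank condition and its optimal thresholds. Information concentrates where $\alpha/\beta$ is smallest, whereas a common threshold concentrates the sample where $\alpha$ is smallest. The two locations coincide when $\beta$ is constant. Otherwise a common threshold can lose a power of $n$.

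Our results are asymptotic and assume independent observations with a fixed number of bounded regressors. We have not studied finite-sample performance or semiparametric specifications.

# Appendix

## A Lemmas and Proofs

We work on the logarithmic scale. Let $T_i=\log y_i$, with $T_i=-\infty$ if $y_i\le0$, and let $\alpha_{ni}=\exp(x_i'\theta_n)$. Under $P_n$, denote the conditional survival function and hazard of $T_i$ by $S_i$ and $\lambda_i$. Put $b_i(t)=A(x_i)e^{-\beta(x_i)t}$. By (2.1) and (2.2), uniformly in $x_i$ as $n,t\to\infty$,

$$
S_i(t)=c^*(x_i)e^{-\alpha_{ni}t}\{1+o(1)\},\qquad\lambda_i(t)=\alpha(x_i)+o(1), \tag{A.1}
$$

$$
|\lambda_i(t)-\alpha_{ni}|\le\{1+o(1)\}\,b_i(t)\lambda_i(t). \tag{A.2}
$$

Let $g$ be bounded and vanish below a large level $t^\circ$. Define $M_i(g)=g(T_i)-\int_{-\infty}^{T_i}g\lambda_i\,dt$. Conditionally on $x_i$, Fubini's theorem gives

$$
\mathbb E\int_{-\infty}^{T_i}g\,dt=\int gS_i\,dt,\qquad\mathbb EM_i(g)=0,\qquad\mathbb EM_i(g)^2=\int g^2\lambda_iS_i\,dt. \tag{A.3}
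$$

Because the hazard is bounded away from zero and infinity above $t^\circ$,

$$
\mathbb E|M_i(g)|^j+\mathbb E\Big|\int_{-\infty}^{T_i}g\,dt\Big|^j\le C\sup|g|^j\,S_i(t^\circ),\qquad j=1,2,3. \tag{A.4}
$$

Finally, Jensen's inequality and Assumption 1 give $\mathcal I_n(h)\ge n\|h\|^{2+\bar\nu}/C$ for small $h$. Since $\mathcal I_n$ increases along rays, for each fixed $K$,

$$
\sup\{\|h\|:\mathcal I_n(h)\le K\}=O(n^{-1/(2+\bar\nu)}). \tag{A.5}
$$

For nonnegative quantities, write $f\simeq f'$ if $|f-f'|\le o(1)(f'+1/n)$ uniformly in their arguments. Summing $n$ such relations gives $\sum f=\sum f'+o(1)$ whenever $\sum f'$ is bounded.

**Lemma A.1.** *Let $\varepsilon_n\to0$. Consider points $x_i\in\mathcal X$ and nonrandom working values whose error in (3.1) is at most $\varepsilon_n$. For $0<\delta\le\varepsilon_n$, put*

$$
t_i(\delta)=\tilde\beta_i^{-1}\log(\tilde A_i/\delta),\qquad g_{i\delta}(t)=(\delta-\tilde A_ie^{-\tilde\beta_it})_+ .
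$$

*Under (A.1), the following hold uniformly.*

*(a) If $\delta\ge1/n$, then $S_i(t_i(\delta))=k_i\delta^{\tilde\nu_i}\{1+o(1)\}$ and $b_i(t_i(\delta))=\delta\{1+o(1)\}$.*

*(b) For all such $\delta$ and $j=1,2$,*

$$
\delta^jS_i(t_i(\delta))\simeq k_i\delta^{j+\tilde\nu_i},\qquad\int g_{i\delta}^j\lambda_iS_i\,dt\simeq m_{ji}k_i\delta^{j+\tilde\nu_i},
$$

$$
\int g_{i\delta}b_i\lambda_iS_i\,dt\simeq(m_{1i}-m_{2i})k_i\delta^{2+\tilde\nu_i},\qquad m_{2i}k_i\delta^{2+\tilde\nu_i}\simeq\kappa(x_i)\delta^{2+\nu(x_i)}.
$$

**Proof.** Suppose first that $\delta\ge1/n$. Then $t_i=t_i(\delta)$ diverges and is $O(\log n)$. An error of $o(1/\log n)$ in an exponent therefore contributes a factor $1+o(1)$. Since $\tilde c_ie^{-\tilde\alpha_it_i}=k_i\delta^{\tilde\nu_i}$, this proves (a) and the first and last relations in (b).

The excess over $t_i$ has density $\lambda_i(t_i+s)S_i(t_i+s)/S_i(t_i)$, and its hazard is uniformly within $o(1)$ of $\tilde\alpha_i$. This density is thus within $o(1)$ of $\tilde\alpha_ie^{-\tilde\alpha_is}$ in $L^1$. Uniformly in $s\ge0$,

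$$
g_{i\delta}(t_i+s)=\delta(1-e^{-\tilde\beta_is}),\qquad b_i(t_i+s)=\delta e^{-\tilde\beta_is}+o(\delta).
$$

The two integral relations follow from $\int_0^\infty(1-e^{-\tilde\beta_is})^j\tilde\alpha_ie^{-\tilde\alpha_is}ds=m_{ji}$.

If $\delta<1/n$, then $S_i(t_i)=o(1)$ and $\delta^{\tilde\nu_i}=o(1)$, so both sides of every relation in (b) are $o(1/n)$. ∎

Observations with $\delta=0$ have zero weight and are ignored below.

**Lemma A.2.** *Suppose that $P_n$ satisfies (A.1) with $\|\theta_n-\theta^*\|\log n\to0$, and that $\mathcal I_n(h_n)=z^2$. Let*

$$
g_n(x,t)=\operatorname{sgn}(x'h_n)\big(|x'h_n|-A(x)e^{-\beta(x)t}\big)_+ .
$$

*For fixed $s>0$, obtain $P_n'$ from $P_n$ by multiplying the conditional hazard by $e^{sg_n}$. Then, for any events $E_n$,*

$$
\liminf_n\{P_n(E_n)+P_n'(E_n^c)\}\ge2\Phi(-sz/2).
$$

**Proof.** Write $g_i=g_n(x_i,\cdot)$. The log-likelihood ratio of the sample is

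$$
\Lambda_n=s\sum_iM_i(g_i)-\sum_i\int_{-\infty}^{T_i}(e^{sg_i}-1-sg_i)\lambda_i\,dt .
$$

By (A.5), $\sup|g_n|\to0$. Apply Lemma A.1 with working values $\alpha,\beta,A,c^*$, and integrate over $x_i$. By (A.3), $\sum_iM_i(g_i)$ has mean zero and variance $\mathcal I_n(h_n)+o(1)=z^2+o(1)$. By (A.4), the sum of its third absolute moments is $O(\|h_n\|)$. Lyapunov's theorem gives the limit $N(0,z^2)$.

The second sum equals $\{s^2/2+o(1)\}\sum_i\int_{-\infty}^{T_i}g_i^2\lambda_i\,dt$. The last sum has mean $z^2+o(1)$ and variance $O(\|h_n\|^2)$. Hence $\Lambda_n\overset d\to N(-s^2z^2/2,s^2z^2)$ under $P_n$. Finally,

$$
P_n(E_n)+P_n'(E_n^c)\ge\mathbb E_{P_n}\min(1,e^{\Lambda_n})\to2\Phi(-sz/2).\qquad∎
$$

**Proof of Theorem 2.1.** Choose $y_0>1$ with $c^*(x)y_0^{-\alpha(x)}\le1$ for all $x$. Let $P[\theta,\eta]$ place conditional mass $1-c^*(x)y_0^{-\alpha(x)}$ at $y=1$ and follow the differential equation in (2.1) above $y_0$. By (2.2), its scale $c$ satisfies

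$$
\log\frac{c(x)}{c^*(x)}=\{e^{x'\theta}-\alpha(x)\}\log y_0-e^{x'\theta}\int_{y_0}^\infty(e^{\eta(y;x)}-1)\frac{dy}y. \tag{A.6}
$$

Let $h_n$ attain (2.3), so that $\mathcal I_n(h_n)=z^2$. With $g_n$ as in Lemma A.2, put $\zeta_n(y;x)=x'h_n-g_n(x,\log y)$. Then

$$
|\zeta_n(y;x)|=\min\{|x'h_n|,\ A(x)y^{-\beta(x)}\}. \tag{A.7}
$$

Define $P_n^\pm=P[\theta^*\pm h_n,\mp\zeta_n]$. Both satisfy Assumption 2 by (A.7). By (A.5), $\|h_n\|\log n\to0$. By (A.6), (A.7) and dominated convergence, their scales converge uniformly to $c^*$. Both sequences are therefore local.

Their log hazards are $x'\theta^*\pm g_n$, so Lemma A.2 applies with $s=2$. Since $v'\theta_n^\pm=v'\theta^*\pm r_n(v,z)$, the two events in the theorem are $\{\hat\psi\ge v'\theta^*\}$ and $\{\hat\psi\le v'\theta^*\}$. Their probabilities sum to at least $2\Phi(-z)-o(1)$. ∎

**Proof of Theorem 2.2.** Let $\mathbb E_n$ denote expectation under the law of $X$ reweighted by $\Delta_n^{\nu(X)}$ and normalized. By the definition of $\Delta_n$,

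$$
\mathcal I_n(\Delta_nu)=\mathbb E_n\big[\kappa(X)|X'u|^{2+\nu(X)}\big]. \tag{A.8}
$$

This is at most one on a fixed ball, so $r_n(v)\ge\Delta_n\|v\|/C$.

Since $s^2\le1+|s|^{2+\nu}$, we also have $u'\Omega_nu\le1+C\mathcal I_n(\Delta_nu)$. Hence

$$
r_n(v)\le C\Delta_n(v'\Omega_n^{-1}v)^{1/2}.
$$

This gives the upper bound on the maximum. The first column $v$ of $\Omega_n$ has $\|v\|\ge1$ and $v'\Omega_n^{-1}v=1$, which gives the claim about the minimum.

Let $u$ be a unit eigenvector for $\omega_n$. For $s\ge1$, (A.8) and the boundedness of $X$ give $\mathcal I_n(s\Delta_nu)\le Cs^{2+\bar\nu}\omega_n$. If $C\omega_n\le1$, take $s=(C\omega_n)^{-1/(2+\bar\nu)}$ to get the lower bound on the maximum. Otherwise that bound follows from $r_n(u)\ge\Delta_n/C$.

If $\nu$ is constant, then $\Omega_n=\mathbb E(XX')$. In general, the reweighted probability of $\{\nu(X)>\nu_*+\epsilon\}$ is at most $\Delta_n^{\epsilon/2}/\Pr\{\nu(X)\le\nu_*+\epsilon/2\}$, which tends to zero. For continuous $\nu$, the reweighted law therefore concentrates near the minimizers. Any $u$ orthogonal to all of them has $u'\Omega_nu\to0$. ∎

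**Proof of Corollary 2.3.** Put $l_n=\log(1/\Delta_n)\asymp\log n$. Let $Z$ be the last $p$ coordinates of $l_n^{1/q}(X-x_*)$. Changing variables to $Z$ gives $\mathbb E\Delta_n^{\nu(X)-\nu_*}\asymp l_n^{-p/q}$, which yields the order of $\Delta_n$.

Under $\mathbb E_n$, the density of $Z$ at $s$ is at most $C\exp(-\|s\|^q/C)$. For large $n$ it is at least $1/C$ on a fixed unit cube. Write $X'h=\Delta_n(u_0+\sum_{j=1}^pu_jZ_j)$, where

$$
u_0=x_*'h/\Delta_n,\qquad u_j=h_j/(\Delta_nl_n^{1/q}).
$$

By (A.8), $\mathcal I_n(h)$ is bounded away from zero and infinity on $\|u\|=1$. By (2.4), the set $\{\mathcal I_n\le1\}$ lies between two fixed balls in the coordinates $u$. The rates follow. ∎

**Lemma A.3.** *Under Assumption 3, $\sup_{v\ne0}|\hat r(v,z)/r_n(v,z)-1|\overset P\to0$ for each $z>0$.*

**Proof.** Take any deterministic $h_n$ with $\mathcal I_n(h_n)$ bounded. The sum $\sum_i\kappa(x_i)|x_i'h_n|^{2+\nu(x_i)}$ has mean $\mathcal I_n(h_n)$ and variance $O(\|h_n\|^2)$. The last relation in Lemma A.1(b) then gives

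$$
\hat{\mathcal I}(h_n)-\mathcal I_n(h_n)\overset P\to0. \tag{A.9}
$$

The set $\{\mathcal I_n\le1\}$ is a symmetric convex body. By John's ellipsoid theorem, it lies between $\Gamma_n\mathbb B$ and $\sqrt d\,\Gamma_n\mathbb B$ for some matrix $\Gamma_n$, where $\mathbb B$ is the unit ball.

The functions $\mathcal I_n(\Gamma_nu)$ and $\hat{\mathcal I}(\Gamma_nu)$ are convex and nonnegative in $u$. By (2.4) and (A.9), both are $O_P(1)$ at the vertices of any fixed cube. They are therefore Lipschitz on any fixed ball, with constants that are $O_P(1)$. Applying (A.9) on a finite net shows that

$$
\sup\{|\hat{\mathcal I}(h)-\mathcal I_n(h)|:\mathcal I_n(h)\le K\}\overset P\to0\qquad\text{for each }K.
$$

Both functionals increase along rays. Thus, for $z_1<z<z_2$, with probability tending to one,

$$
\{\mathcal I_n\le z_1^2\}\subset\{\hat{\mathcal I}\le z^2\}\subset\{\mathcal I_n\le z_2^2\}.
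$$

By (2.4), the ratio $\hat r(v,z)/r_n(v,z)$ then lies in $[z_1/z,z_2/z]$ for all $v$. ∎

**Proof of Theorem 3.1.** The proof has three steps.

**Step 1. Existence and uniqueness.** The function (3.4) is strictly concave. When the $x_i$ span $\mathbb R^d$, it tends to $-\infty$ as $Q$ becomes singular or unbounded. It therefore has exactly one stationary point, which is characterized by

$$
Q^{-1}=\sum_ik_i(x_i'Qx_i)^{\tilde\nu_i/2}x_ix_i'.
$$

Put $\ell_i=\tilde A_iw_i^{-\tilde\beta_i}$ and $\pi_i=\tilde c_iw_i^{-\tilde\alpha_i}=k_i\ell_i^{\tilde\nu_i}$. With $Q=G^{-1}$, the display is equivalent to (3.2). Taking the trace of $G^{-1}G$ gives

$$
\sum_i\pi_i\ell_i^2=\sum_ik_i\ell_i^{2+\tilde\nu_i}=d. \tag{A.10}
$$

**Step 2. Comparison with the bound.** If $h'Gh\le1$, then $|x_i'h|\le\ell_i$ by the Cauchy–Schwarz inequality. Since $m_{2i}\le1$, it follows that $\hat{\mathcal I}(h)\le\sum_i\pi_i(x_i'h)^2\le1$. Therefore

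$$
(v'G^{-1}v)^{1/2}\le\hat r(v,1)\qquad\text{for all }v. \tag{A.11}
$$

Taking $v=x_i$ and using Lemma A.3 and (A.5), we get $\max_i\ell_i\overset P\to0$.

Choose a deterministic $\varepsilon_n\to0$ that bounds both $\max_i\ell_i$ and the error in (3.1) with probability tending to one. We condition on the covariates and the pilot sample, and argue along an arbitrary sequence of realizations in this event. The conclusions then hold unconditionally. On this event $\|G\|\le Cn$, while $\|x_i\|\ge1$. Hence $\ell_i\ge(Cn)^{-1/2}$, and Lemma A.1(a) applies with $\delta=\ell_i$.

**Step 3. The expansion.** Let $\xi_i=G^{-1/2}x_i$, so that $\|\xi_i\|=\ell_i$ and $\sum_i\pi_i\xi_i\xi_i'=\mathbb I_d$. Put $\chi_i(t)=I(t>\log w_i)$ and $\mathcal E_i=\alpha_{ni}(T_i-\log w_i)_+$. At $\theta=\theta_n+G^{-1/2}u$, the objective (3.3) minus its value at $\theta_n$ is

$$
\mathcal K_n(u)=-u'Z_n+\sum_i(e^{\xi_i'u}-1-\xi_i'u)\mathcal E_i,\qquad Z_n=\sum_i\xi_i\{\chi_i(T_i)-\mathcal E_i\}.
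$$

We have $\mathbb E\mathcal E_i=\pi_i\{1+o(1)\}$ and $\mathbb E\mathcal E_i^2\le C\pi_i$. Thus $\sum_i\xi_i\xi_i'\mathcal E_i$ has mean $\mathbb I_d+o(1)$. Its entries have variance at most $C\sum_i\pi_i\ell_i^4\le Cd\varepsilon_n^2$. Hence $\mathcal K_n(u)=-u'Z_n+\|u\|^2/2+o_P(1)$ for each $u$.

Next,

$$
\chi_i(T_i)-\mathcal E_i=M_i(\chi_i)+R_i,\qquad R_i=\int_{-\infty}^{T_i}\chi_i(\lambda_i-\alpha_{ni})\,dt .
$$

By (A.3) and (A.4), $\sum_i\xi_iM_i(\chi_i)$ has covariance $\mathbb I_d+o(1)$, and its Lyapunov sum is $O(\varepsilon_n)$. It converges to $N(0,\mathbb I_d)$.

By (A.2) and Lemma A.1(a), $|\mathbb ER_i|\le\{1+o(1)\}\ell_i\pi_i$ and $\mathbb ER_i^2\le C\ell_i^2\pi_i$. Thus $\sum_i\xi_iR_i=B_n+o_P(1)$, where $B_n=\sum_i\xi_i\mathbb ER_i$. For a unit vector $u$, the Cauchy–Schwarz inequality and (A.10) give

$$
|u'B_n|\le\{1+o(1)\}\Big\{\sum_i\pi_i(u'\xi_i)^2\Big\}^{1/2}\Big\{\sum_i\pi_i\ell_i^2\Big\}^{1/2}=\sqrt d+o(1).
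$$

A convex random function of the form $-u'Z_n+\|u\|^2/2+o_P(1)$, with $Z_n=O_P(1)$, has minimizer $Z_n+o_P(1)$ (Hjort and Pollard, 1993, Basic Corollary). This proves the normal limit. The last claim follows from (A.11) and Lemma A.3. ∎

**Proof of Theorem 3.2.** Lemma A.3 gives $\hat r/r_n(v,z)\overset P\to1$. With (A.5), it also gives $\max_i\delta_i\le\max_i\hat r(x_i,z)\overset P\to0$. We condition as in the previous proof, now also requiring $\max_i\delta_i\le\varepsilon_n$. Write $g_i(t)=W_i(e^t)$ and $\sigma_i=\operatorname{sgn}(x_i'\hat h)$.

**Step 1. The first-order condition.** The constraint binds, so

$$
\sum_im_{2i}k_i\delta_i^{2+\tilde\nu_i}=z^2,\qquad z^2\le J\le\sum_ik_i\delta_i^{2+\tilde\nu_i}\le C .
$$

The gradient of $\hat{\mathcal I}$ at $\hat h$ is a multiple of $v$. Multiplying by $\hat h$ identifies the multiple:

$$
\tfrac12\nabla\hat{\mathcal I}(\hat h)=\sum_i\sigma_im_{1i}k_i\delta_i^{1+\tilde\nu_i}x_i=\frac J{\hat r}\,v. \tag{A.12}
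$$

Moreover, $\ell\delta^{1+\nu}\le\ell^{2+\nu}+\delta^{2+\nu}$ for nonnegative $\ell$ and $\delta$. By (A.10),

$$
\sum_ik_i\ell_i\delta_i^{1+\tilde\nu_i}\le d+C. \tag{A.13}
$$

This inequality is what keeps the slow directions of $\hat\theta$ out of $\hat\psi$.

**Step 2. The effect of $\hat\theta$.** Let $V_i=\alpha_{ni}\int_{-\infty}^{T_i}g_i\,dt$ and $\hat u=G^{1/2}(\hat\theta-\theta_n)$, which is $O_P(1)$. Since $|\xi_i'\hat u|\le\ell_i\|\hat u\|$,

$$
U(\hat\theta)-U(\theta_n)=-\sum_i(e^{\xi_i'\hat u}-1)V_i=-\hat u'\sum_i\xi_iV_i+O_P\Big(\sum_i\ell_i^2|V_i|\Big).
$$

We have $V_i=\sigma_i|V_i|$. By (A.1), (A.3) and Lemma A.1(b), $\mathbb E|V_i|\simeq m_{1i}k_i\delta_i^{1+\tilde\nu_i}$. Hence (A.13) gives $\sum_i\ell_i^2\mathbb E|V_i|=O(\varepsilon_n)$. Together, (A.12) and (A.13) give

$$
\sum_i\xi_i\mathbb EV_i=\frac J{\hat r}\,G^{-1/2}v+o(1).
$$

By (A.4) and Lemma A.1(b), $\sum_i\ell_i^2\mathbb EV_i^2=O(\varepsilon_n^2)$, so $\sum_i\xi_iV_i$ differs from its mean by $o_P(1)$. Therefore

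$$
U(\hat\theta)=U(\theta_n)-\frac J{\hat r}\,v'(\hat\theta-\theta_n)+o_P(1).
$$

Substituting in (3.5),

$$
\frac J{\hat r}\,(\hat\psi-v'\theta_n)=U(\theta_n)+o_P(1). \tag{A.14}
$$

**Step 3. Bias and variance.** Decompose

$$
U(\theta_n)=\sum_iM_i(g_i)+\sum_i\int_{-\infty}^{T_i}g_i(\lambda_i-\alpha_{ni})\,dt .
$$

By (A.3), (A.4) and Lemma A.1(b), the first sum has variance $z^2+o(1)$ and Lyapunov sum $O(\varepsilon_n)$. It converges to $N(0,z^2)$.

The second sum has variance $o(1)$, because $\lambda_i-\alpha_{ni}=o(1)$ uniformly on the support of $g_i$. By (A.2) and Lemma A.1(b), the absolute value of its mean is at most

$$
\sum_i(m_{1i}-m_{2i})k_i\delta_i^{2+\tilde\nu_i}+o(1)=J-z^2+o(1).
$$

By (A.14), the event $\hat\psi-v'\theta_n\ge\hat r\{1+o_P(1)\}$ therefore implies $\sum_iM_i(g_i)\ge z^2-o_P(1)$. The latter event has limiting probability $\Phi(-z)$. The lower tail is symmetric. ∎

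**Proof of Theorem 3.3.** By Assumption 4, a ball of radius $n^{-1/(4K)}$ about any $x_i$ has probability at least $n^{-1/4}/K$. Chernoff's inequality and a union bound show that, with probability tending to one, every such ball contains all $\lceil\sqrt n\rceil$ neighbors of its center.

Condition on all covariates. Let $\bar S_i(t)$ be the average of the conditional survival functions of the neighbors of $x_i$. At the six levels $t$ that are used, (A.1) gives $\bar S_i(t)\ge e^{-C\tau}=n^{-o(1)}$. Hoeffding's inequality and a union bound give $\max_i|\hat S_i(t)-\bar S_i(t)|\le n^{-1/5}$ with probability tending to one. Thus $\hat S_i(t)/\bar S_i(t)=1+O(n^{-1/6})$.

The quantity $\log\{\bar S_i(t)/\bar S_i(t+1)\}$ lies between the smallest and largest integrated hazards on $[t,t+1]$ among the neighbors. For a neighbor at $x$, the logarithm of this integrated hazard is

$$
x'\theta_n+\int_t^{t+1}\eta(e^s;x)\,ds+O(e^{-2\beta(x)t}). \tag{A.15}
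$$

Every negative power of $n$ is negligible relative to $e^{-C\tau}$. All statements below are uniform in $i$.

(a) By (A.15), $\log H_{i3}=x_i'\theta_n+O(e^{-\tau/C})$. Hence $\tilde\alpha_i=\alpha(x_i)+o(1/\log n)$. By (A.1), $\tilde c_i$ is $1+o(1)$ times an average of $c^*$ over the neighbors. Uniform continuity gives $\tilde c_i=c^*(x_i)+o(1)$.

(b) Put $f=a(1-e^{-\beta})/\beta$. Assumption 5, Hölder continuity and (A.15) give

$$
\log H_{ij}=x_i'\theta^*+f(x_i)e^{-j\tau\beta(x_i)}\{1+o(1/\tau)\},\qquad j=1,2,3.
$$

Hence $D_{ij}=|f(x_i)|e^{-j\tau\beta(x_i)}\{1+o(1/\tau)\}$ for $j=1,2$. It follows that $\tilde\beta_i-\beta(x_i)=o(\tau^{-2})=o(1/\log n)$. Also, $D_{i1}^2/D_{i2}=|f(x_i)|+o(1)$, so $\tilde A_i=A(x_i)+o(1)$. ∎

**Proof of Theorem 4.1.** In both cases, let $w(x)$ be the threshold, $u_n$ the unconditional exceedance probability and $n_0$ the number of exceedances. Put $N=nu_n$ and $s_n=n^{-1/(2+\nu_0)-\epsilon}$.

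Given $n_0$, the excesses $\mathcal E_i=\alpha(x_i)\log\{y_i/w(x_i)\}$ of the retained observations are i.i.d. They have a bounded density, a bounded third moment and variance $1+o(1)$. By (A.3) and Assumption 5, their mean is $1+\mu_n$, where

$$
\mu_n=-\{1+o(1)\}\,\mathbb E\Big[\frac{a(X)\alpha(X)}{\alpha(X)+\beta(X)}\,w(X)^{-\beta(X)}\ \Big|\ Y>w(X)\Big].
$$

In case (a), the retained covariates converge in probability to $x_\alpha$, by the argument at the end of the proof of Theorem 2.2. Thus $|\mu_n|\ge w_n^{-\beta(x_\alpha)-o(1)}$, while $u_n=w_n^{-\alpha(x_\alpha)+o(1)}$. In case (b), the retained covariates have the law of $X$, and $w(x)^{-\beta(x)}\asymp u_n^{1/\nu(x)}$. In both cases,

$$
|\mu_n|\ge u_n^{1/\nu_0+o(1)}. \tag{A.16}
$$

The first-order condition for the intercept is $\sum_i\{e^{x_i'(\check\theta-\theta^*)}\mathcal E_i-1\}=0$, with the sum taken over the retained observations. So $\|\check\theta-\theta^*\|\le s_n$ implies $|\bar{\mathcal E}-1|\le Cs_n$, where $\bar{\mathcal E}$ is the average excess. We show that this event has vanishing probability, passing to subsequences as needed.

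If $N$ is bounded, then $n_0=O_P(1)$. Given $n_0\ge1$, the density of $\bar{\mathcal E}$ is at most $Cn_0$, and the claim follows.

If $N\to\infty$, then $\sqrt N(\bar{\mathcal E}-1-\mu_n)$ is asymptotically standard normal. When $\sqrt Ns_n\to0$, the event confines this variable to an interval of vanishing length. When $\sqrt Ns_n$ is bounded away from zero, we must have $u_n\ge n^{-\nu_0/(2+\nu_0)}$ eventually. Then $|\mu_n|/s_n\to\infty$ by (A.16). The event now requires the variable to exceed $\sqrt N(|\mu_n|-Cs_n)\to\infty$ in absolute value. In either case its probability tends to zero. ∎

**Proof of Theorem 4.2.** Define $h_n$, $g_n$ and $\zeta_n$ as in the proof of Theorem 2.1, using $\beta=\min(\beta_1,\beta_2)$. Let

$$
P_n^{(1)}=P\big[\theta^*,\ \zeta_nI(\beta_1\le\beta_2)\big],\qquad P_n^{(2)}=P\big[\theta^*+h_n,\ -\zeta_nI(\beta_1>\beta_2)\big].
$$

The second-order term of $P_n^{(j)}$ is nonzero only where $\beta_j=\beta$. By (A.5)–(A.7), $P_n^{(j)}$ is therefore local for $\beta_j$. The two log hazards differ by $x'h_n-\zeta_n=g_n$, and the two targets differ by $r_n^\wedge(v,z)$. Apply Lemma A.2 with $s=1$ and $E_n=\{\hat\psi\ge v'\theta^*+r_n^\wedge(v,z)/2\}$. ∎
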